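# A Critical Step Size for Stationarity and Inference in Undiscounted Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inference for constant step size Q-learning relies on a stationary distribution, which is obtained from the contraction supplied by a discount factor $\gamma<1$. We ask what remains when the discount is removed. For synchronous Q-learning on a finite stochastic shortest path problem, we show that there is a critical step size $\eta_c$ such that a stationary distribution exists if and only if $\eta<\eta_c$. As $\gamma\to1$, the bias stays bounded below $\eta_c$ and has order $(1-\gamma)^{-1}$ above it. For mazes such as Grid World we find the limit law throughout the critical window, where the bias has order $(1-\gamma)^{-1/2}$. Below $\eta_c$ we prove a functional central limit theorem (FCLT) under four moments of the rewards, and show that fewer do not suffice.

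## 1 Introduction

Q-learning is a stochastic approximation method for solving the Bellman equation. With a constant step size $\eta$ and a discount factor $\gamma$, its synchronous form updates every state-action pair $x$ by

$$Q_t(x)=(1-\eta)Q_{t-1}(x)+\eta\Big[R_t(x)+\gamma\max_a Q_{t-1}(S_t(x),a)\Big],\tag{1}$$

where $R_t(x)$ is a sampled reward and $S_t(x)$ a sampled next state. Xie and Zhang [16] view (1) as a Markov chain. From a Wasserstein contraction with factor $1-\eta(1-\gamma)$ they derive a stationary distribution, an FCLT, and random scaling confidence intervals for the stationary mean.

Their test problem is a Grid World in which each move costs one unit on average until the episode ends. With $\gamma=0.9$, noise variance $4$ and $5{,}000$ iterations, the coverage of the optimal value $Q^*$ is 96%, 87% and 9.5% for $\eta=0.1,0.2,0.3$ [16, Table 8]. This problem is well posed at $\gamma=1$, where Q-learning with suitably decaying steps converges [17]. Is the discount then only a convenience of the proof, or is it what keeps the iterates finite?

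We show that the answer changes at a single step size. Maximization bias acts as an extra reward per move, and once it outweighs the cost of moving, the algorithm prefers never to stop. The level of the Q-values behaves like the workload of a queue whose traffic intensity is set by $\eta$.

The mechanism is well known. Thrun and Schwartz [13] argued, in a model with postulated errors, that overestimation can defeat Q-learning when $\gamma$ is large, and van Hasselt [14] observed large overestimates in roulette and in a grid world. Rigorous results on the stationary bias include the bounds of [3] and the expansions of [18, 19, 20], the last of which treats both tied and untied optimal actions. These results require $\gamma<1$, and the expansions concern $\eta\to0$. Ours cover every $\eta\in(0,1)$ and reach $\gamma=1$. The instability found in [1] concerns infinite state spaces.

Several ideas come from queueing theory. Testing stability on a system with its boundary removed is the saturation rule of Baccelli and Foss [2]. Our limit laws are analogues of those in [10, 15], and the fourth moment condition parallels [5]. Central limit theorems for random monotone maps that commute with constants appear in [11] under a memory loss property, which we do not assume. The main new steps are the strict monotonicity in Theorem 2.1, which makes the threshold a single point, and Proposition 3.1, which replaces the contraction.

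Section 2 defines the critical step size. Section 3 gives the results on stationarity, bias and inference, and Section 4 works out examples. The proofs are in the appendices.

## 2 The Critical Step Size

### 2.1 Stochastic Shortest Path Problems

Consider a finite MDP with a terminal state $\partial$, and let $\mathcal X$ be the set of state-action pairs at the other states. The maximum in (1) is $0$ when $S_t(x)=\partial$. The variables $R_t(x)$ and $S_t(x)\sim P(\cdot|x)$, for $t\in\mathbb Z$ and $x\in\mathcal X$, are mutually independent, and their laws do not depend on $t$. Put $r=\mathbb ER_t$. Throughout, $\eta\in(0,1)$, $\gamma\in(0,1]$, and $\|\cdot\|$ is the sup norm or its induced matrix norm. A scalar added to a vector is added to every entry.

An *end component* [6] is a nonempty set $C\subset\mathcal X$ such that every possible successor of a pair in $C$ is a state with a pair in $C$, and these states communicate through pairs in $C$. Distinct maximal end components share no state. Let $g_C(0)$ be the optimal average reward of the communicating MDP $C$. By the optimality equation [12], some $h^*\in\mathbb R^C$ satisfies

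$$r(x)+\sum_sP(s|x)\max_{a:(s,a)\in C}h^*(s,a)=h^*(x)+g_C(0),\qquad x\in C.\tag{2}$$

**Assumption 2.1.** *Some deterministic stationary policy terminates almost surely from every state. There is at least one end component, and $g_C(0)<0$ for every maximal one. Moreover, $\mathbb E\|R_t\|^2<\infty$.*

These are the usual shortest path conditions [4], in the case where some policy can avoid termination. They are in force throughout.

### 2.2 The Apparent Gain

Fix a maximal end component $C$. Let $G_t:\mathbb R^C\to\mathbb R^C$ be the update (1) with $\gamma=1$ and with the maximum restricted to pairs in $C$. This map is monotone, convex and nonexpansive, and it commutes with the addition of constants. Put

$$G_{s,t}=G_t\circ\dots\circ G_{s+1},\qquad H_{s,t}=\max_{x\in C}G_{s,t}(0)(x).$$

Since $H$ is subadditive, we may define

$$\lambda_C(\eta)=\lim_n\frac{\mathbb EH_{0,n}}n=\inf_n\frac{\mathbb EH_{0,n}}n,\qquad g_C(\eta)=\frac{\lambda_C(\eta)}\eta,\qquad g=\max_Cg_C.$$

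We call $g(\eta)$ the *apparent gain*. It is the reward per move that the algorithm attributes to never stopping. The best true value of that reward is $g(0)<0$.

**Theorem 2.1.** *The function $g$ is continuous and nondecreasing on $[0,1)$. If $0<\eta<\eta'<1$ and $g(\eta')>g(0)$, then $g(\eta)<g(\eta')$.*

The proof is in Section A.1. Define

$$\eta_c=\sup\{\eta\in(0,1):g(\eta)<0\}\in(0,1].$$

By Theorem 2.1, $g(\eta)$ has the same sign as $\eta-\eta_c$ for every $\eta\in(0,1)$. If $\eta_c=1$, all step sizes are subcritical. Section 4 shows that every value in $(0,1]$ occurs.

## 3 Stationarity, Bias and Inference

### 3.1 Stationary Distribution

Write $F_t$ for the update (1) on $\mathbb R^{\mathcal X}$, and $F_{s,t}=F_t\circ\dots\circ F_{s+1}$.

**Proposition 3.1.** *Let $\gamma=1$ and $g(\eta)<0$. There is a constant $K$ such that for all $Q,Q'$,*

$$\sum_{n\ge0}\mathbb E\|F_{0,n}(Q)-F_{0,n}(Q')\|\le K(1+\|Q\|+\|Q'\|)\,\|Q-Q'\|.\tag{3}$$

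*If $\mathbb E\|R_t\|^q<\infty$ for some $q\ge2$, then $\sup_n\mathbb E\|F_{0,n}(0)\|^{q-1}<\infty$.*

**Theorem 3.1.** *Let $\gamma=1$ and $\eta\in(0,1)$.*

1. *If $\eta<\eta_c$, the chain (1) has a unique stationary distribution. It has a finite mean, and the law of $Q_n$ converges to it in 1-Wasserstein distance from every starting point.*
2. *If $\eta=\eta_c$, the chain has no stationary distribution.*
3. *If $\eta>\eta_c$, then $\max_xQ_n(x)/n\to\eta g(\eta)>0$ almost surely. The ratio $Q_n(x)/n$ has the same limit for every $x$ in a component $C$ with $g_C(\eta)=g(\eta)$.*

No action gap, aperiodicity or nondegeneracy of the noise is assumed.

### 3.2 Bias as the Discount Vanishes

Let $\mathcal Q_{\eta,\gamma}$ be the stationary distribution, which exists by contraction when $\gamma<1$. Let $Q^*_\gamma$ be the optimal Q-function, and put $\mathrm{Bias}(\eta,\gamma)=\|\mathbb E_{\mathcal Q_{\eta,\gamma}}Q-Q^*_\gamma\|$.

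**Theorem 3.2.** *As $\gamma\uparrow1$, $\mathrm{Bias}(\eta,\gamma)$ stays bounded if $\eta<\eta_c$ and tends to infinity otherwise. In all cases,*

$$(1-\gamma)\,\mathrm{Bias}(\eta,\gamma)\to\max\{g(\eta),0\}.$$

The transition can be described completely in the following class of problems.

**Assumption 3.1** (Maze). *There is one maximal end component $C$, and every pair outside $C$ leads to $\partial$ with probability one.*

**Theorem 3.3.** *Suppose Assumption 3.1 holds, $\mathbb E\|R_t\|^4<\infty$ and $\eta_c<1$. Then $\sigma^2=\lim_n\mathrm{var}(H_{0,n})/n$, evaluated at $\eta_c$, exists and is positive. Let $(\eta,\gamma,\varepsilon)\to(\eta_c,1,0^+)$ in such a way that*

$$\frac{\eta g(\eta)}{\varepsilon}\to\mu\in\mathbb R,\qquad\frac{\eta(1-\gamma)}{\varepsilon^2}\to\nu\in[0,\infty),\qquad\text{with }\nu>0\text{ or }\mu<0.$$

*For $Q\sim\mathcal Q_{\eta,\gamma}$, the vector $(\varepsilon Q(x))_{x\in C}$ converges in distribution to $(Z,\dots,Z)$, and its mean converges as well. The variable $Z$ has density proportional to*

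$$\exp\{(2\mu z-\nu z^2)/\sigma^2\},\qquad z>0.$$

In particular, the limit is half-normal at $\eta=\eta_c$ and exponential at $\gamma=1$. This gives

$$\mathrm{Bias}(\eta_c,\gamma)\sim\frac{\sigma}{\sqrt{\pi\eta_c(1-\gamma)}}\quad(\gamma\uparrow1),\qquad\mathrm{Bias}(\eta,1)\sim\frac{\sigma^2}{2\eta_c|g(\eta)|}\quad(\eta\uparrow\eta_c).$$

### 3.3 Functional Central Limit Theorem and Random Scaling

Let $\bar Q_n=n^{-1}\sum_{k=1}^nQ_k$.

**Theorem 3.4.** *Let $\gamma=1$ and $\eta<\eta_c$, and write $\mathcal Q=\mathcal Q_{\eta,1}$.*

1. *If $\mathbb E\|R_t\|^4<\infty$, then $\Sigma=\lim_nn\,\mathrm{cov}_{\mathcal Q}(\bar Q_n)$ is finite. From every starting point,*
$$\frac1{\sqrt n}\sum_{k=1}^{\lfloor nt\rfloor}(Q_k-\mathbb E_{\mathcal Q}Q)\Rightarrow\Sigma^{1/2}\boldsymbol B(t)\quad\text{in }D[0,1],$$
*where $\boldsymbol B$ is a standard Brownian motion.*
2. *If $x$ lies in an end component and $\mathbb E(R_t(x)^+)^4=\infty$, then $n\,\mathrm{var}_{\mathcal Q}(\bar Q_n(x))\to\infty$.*

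With discounting, the framework of [16] needs only two moments. Part 2 shows that this fails without discounting, however small the step size.

The random scaling interval is $\bar Q_n(x)\pm c\,(\widehat V_n/n)^{1/2}$, where

$$\widehat V_n=\frac1{n^2}\sum_{j=1}^n\Big(\sum_{i=1}^j\big(Q_i(x)-\bar Q_n(x)\big)\Big)^2.$$

The critical values are $c=5.324$ at level 90% and $c=6.753$ at level 95% [16, Table 1]. Under part 1, the continuous mapping theorem shows that the interval is asymptotically exact for $\mathbb E_{\mathcal Q}Q(x)$ whenever $\Sigma_{xx}>0$. Above the threshold its coverage is misleading.

**Corollary 3.1.** *Let $\gamma=1$ and $\eta>\eta_c$, and let $x$ be as in Theorem 3.1(3). Almost surely, for all large $n$, the 95% interval contains $Q_1^*(x)$ and the 90% interval does not.*

Indeed, $Q_n(x)\sim\lambda n$ with $\lambda>0$ gives $\bar Q_n(x)\sim\lambda n/2$ and $\widehat V_n/n\sim\frac{\lambda^2n^2}4\int_0^1(t-t^2)^2\mathrm dt=\lambda^2n^2/120$. The studentized error therefore tends to $\sqrt{30}\approx5.477$, which lies between the two critical values.

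## 4 Examples

**Two loops.** Take one state with a terminating action and two actions that return to the state with $\mathcal N(-1,v)$ rewards. For $h_t=G_t(h_{t-1})$, the difference $\Delta_t=h_t(1)-h_t(2)$ is a Gaussian autoregression with stationary variance $2v\eta/(2-\eta)$. The average of the two entries has increments $\frac\eta2(R_t(1)+R_t(2)+|\Delta_{t-1}|)$. Hence

$$g(\eta)=-1+\sqrt{\frac{v\eta}{\pi(2-\eta)}},\qquad\eta_c=\min\Big\{1,\frac{2\pi}{v+\pi}\Big\}.\tag{4}$$

The sums $R_t(1)+R_t(2)$ are independent of the process $\Delta$. For $v>\pi$, the covariance formula for absolute values of Gaussians then gives

$$\sigma^2=\eta_c^2\Big[\frac v2+\sum_{j\in\mathbb Z}\psi\big((1-\eta_c)^{|j|}\big)\Big],\qquad\psi(z)=z\arcsin z+\sqrt{1-z^2}-1.$$

Unbounded rewards are not needed for a transition. If the rewards are $-1\pm\sqrt v$ with equal probabilities, Jensen's inequality gives $\mathbb E|\Delta_t|\ge\eta\sqrt v$, so $\eta_c\le2/\sqrt v$.

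**Grid World.** A connected maze with deterministic moves satisfies Assumption 3.1 once the terminal reward is attached to the last move. In the Grid World of [16], an ordinary corner cell has two actions that hit the edge, and they form a copy of the loops above. Allowing more actions can only increase the gain, so (4) bounds $\eta_c$ from above. For the two noise levels used there, $\eta_c<0.88$ when $v=4$ and $\eta_c<0.33$ when $v=16$. Both problems therefore have a supercritical phase.

## 5 Conclusion

We have determined exactly when undiscounted synchronous Q-learning has a stationary distribution, how its bias diverges at the threshold, and how many moments inference requires.

Two limitations remain. First, sampling is synchronous. If the sampled pairs depend on the current Q-values, the convexity used in Theorem 2.1 is lost. Second, the critical window is identified only under Assumption 3.1. For other problems, Theorem 3.2 shows that the critical bias is unbounded and $o((1-\gamma)^{-1})$, and we have not determined its order.

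## A Missing Proofs

The proofs use the notation and lemmas of Appendix B, which does not depend on this appendix. The constant $K$ may change from line to line.

### A.1 Proof of Theorem 2.1

Fix a maximal end component $C$. Continuity of $g_C$ on $(0,1)$ is part of Lemma B.1.

*Continuity at zero.* Put $D_n=G_{0,n}(h^*)-h^*-n\eta g_C(0)$. By (2), Jensen's inequality and induction, $\mathbb ED_n\ge0$. Hence $g_C(\eta)\ge g_C(0)$.

Also by (2), $D_n-D_{n-1}=\eta(a_n+m_n)$, where $\|a_n\|\le2\|D_{n-1}\|$ and $m_n$ is a martingale difference with $\mathbb E\|m_n\|^2\le K(1+\mathbb E\|D_{n-1}\|^2)$. Here $K$ does not depend on $\eta$. For $n=\lceil T/\eta\rceil$, Gronwall's inequality gives $\mathbb E\|D_n\|^2\le K_T\eta$. Since $\lambda_C\le\mathbb EH_{0,n}/n$,

$$g_C(\eta)\le g_C(0)+\big(2\|h^*\|+\sqrt{K_T\eta}\big)/T.$$

Let $\eta\to0$ and then $T\to\infty$.

*Monotonicity.* Let $\theta=\eta/\eta'<1$, and write $G,G'$ for the maps at time $1$ with step sizes $\eta,\eta'$. From Lemma B.1 take the process $(w_t,y_t)$ for $\eta$ and the function $u$ for $\eta'$. Since $Gw_0=(1-\theta)w_0+\theta G'w_0$, convexity gives

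$$u(w_1)+y_1=u(Gw_0)\le(1-\theta)u(w_0)+\theta u(G'w_0).\tag{5}$$

Taking expectations yields $\lambda_C(\eta)\le\theta\lambda_C(\eta')$, that is, $g_C(\eta)\le g_C(\eta')$.

*The equality case.* Suppose $g_C(\eta)=g_C(\eta')$. Then (5) is almost surely an equality. Every subgradient of $u$ at $Gw_0$ is therefore a subgradient at both $w_0$ and $G'w_0$:

$$\partial u(w_1)\subset\partial u(w_0)\cap\partial u(G'w_0).$$

The support function of $\partial u(w)$ is the directional derivative of $u$ at $w$. In each direction it is bounded and has the same mean at $w_1$ as at $w_0$. Using countably many directions, we get $\partial u(w_1)=\partial u(w_0)$ almost surely. By Fubini's theorem there is a fixed $w$ with $\partial u(w)\subset\partial u(G'w)$ almost surely.

Let $\widehat M$ be the stochastic matrix on $C$ that applies the sampled transition and then a fixed greedy policy of $w$. Let $M=\mathbb E\widehat M$. For every vector $z$,

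$$G'(w+z)\ge G'w+[(1-\eta')I+\eta'\widehat M]z.$$

Apply $u$, use that any $\zeta\in\partial u(w)$ is a subgradient at $G'w$, and take expectations. This gives

$$u(w+z)\ge u(w)+\zeta^\top[(1-\eta')I+\eta'M]z.$$

Thus $\zeta\mapsto(1-\eta')\zeta+\eta'M^\top\zeta$ maps the compact convex set $\partial u(w)$ into itself. It has a fixed point $\zeta$, and $\zeta^\top M=\zeta^\top$. Since $u$ is monotone and commutes with constants, $\zeta$ is a probability vector.

As $\zeta$ is a subgradient at both $w$ and $G'w$, we have $u(G'w)-u(w)=\zeta^\top(G'w-w)$. Taking expectations,

$$g_C(\eta')=\zeta^\top(r+Mw-w)=\zeta^\top r\le g_C(0),$$

where the last step uses $r+Mh^*\le h^*+g_C(0)$.

Finally, suppose $g(\eta)=g(\eta')$ and choose $C$ with $g_C(\eta)=g(\eta)$. Monotonicity forces $g_C(\eta)=g_C(\eta')=g(\eta')$, so $g(\eta')\le g(0)$. $\square$

### A.2 Proof of Proposition 3.1

Take $k,\ell,\xi$ from Lemma B.2, and choose $\delta>0$ with $\mathbb E\xi+\delta k<0$. Cut $(0,n]$ into blocks of length $k$, counting backward from $n$. Let $\xi_1,\xi_2,\dots$ be the corresponding independent copies of $\xi$.

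For a plan as in (13), put $m_j=|p_{n-jk}|$, so that $1=m_0\ge m_1\ge\cdots$. By the definition of $\xi_j$, the reward of the plan in block $j$ is at most $m_{j-1}(\xi_j+\ell)-\ell m_j$. Summation by parts gives

$$\sum_jm_{j-1}(\xi_j+\delta k)\le\max_{i\ge0}\sum_{j\le i}(\xi_j+\delta k).$$

The total reward is therefore at most $Z_n-\delta n|p_0|$, where $Z_n$ is this maximum plus $\ell+\delta k+\sum_{t=1}^{k}\|R_t\|$.

A random walk with negative drift, whose steps have a finite $q$-th moment, has a supremum with a finite $(q-1)$-th moment [9]. So $Z_n$ is bounded in $L^{q-1}$. Enlarging $Z_n$ to dominate the variable $Z_n'$ of Lemma B.3, we obtain

$$\|F_{0,n}(Q)\|\le Z_n+\max\{\|Q\|-\delta n,\ b_n\|Q\|\}.\tag{6}$$

This proves the moment bound.

Let $A_t$ be the greedy matrices along the trajectory from $Q$, with a fixed rule for ties. Put $J_n(Q)=\|A_n\cdots A_1\|\le1$. Some row of this product gives an optimal plan with $|p_0|=J_n(Q)$. Its value is at least $-Z_n-\|Q\|$ and at most $Z_n-\delta nJ_n(Q)+\|Q\|$. Hence

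$$\delta nJ_n(Q)\le2Z_n+2\|Q\|.\tag{7}$$

Using the optimal plans for $Q$ at $Q'$, and conversely, gives

$$\|F_{0,n}(Q)-F_{0,n}(Q')\|\le(J_n(Q)+J_n(Q'))\|Q-Q'\|.$$

It remains to show that $\sum_n\mathbb EJ_n(Q)\le K(1+\|Q\|)$.

Fix a large $n_1$. When $\|Q\|\ge\delta n_1$, (6) gives

$$\mathbb E\|F_{0,n_1}(Q)\|\le\|Q\|-\delta n_1(1-\mathbb Eb_{n_1})+\mathbb EZ_{n_1}\le\|Q\|-1.$$

The chain thus reaches the ball $\mathcal B=\{\|Q\|\le\delta n_1\}$ in expected time at most $n_1\|Q\|$. By (7), there is $n_2$ with $\mathbb EJ_{n_2}\le1/2$ on $\mathcal B$.

Let $\Phi_N(Q)=\sum_{n<N}\mathbb EJ_n(Q)$ and $\Phi_N^*=\sup_{\mathcal B}\Phi_N\le N$. Submultiplicativity and the strong Markov property give $\Phi_N(Q)\le n_1\|Q\|+\Phi_N^*$. For $Q\in\mathcal B$, they also give

$$\Phi_N(Q)\le n_2+\mathbb E\big[J_{n_2}(Q)\Phi_N(Q_{n_2})\big]\le K+\Phi_N^*/2.$$

Hence $\Phi_N^*\le2K$ for every $N$, and (3) follows. $\square$

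### A.3 Proof of Theorem 3.1

*Part 1.* The terms in (3) are nonincreasing in $n$. Therefore

$$\mathbb E\|F_{0,n}(Q)-F_{0,n}(Q')\|\le\|Q-Q'\|\min\{1,K(1+\|Q\|+\|Q'\|)/n\}.\tag{8}$$

For $m>n$, the vector $F_{-m,-n}(0)$ is bounded in $L^1$ and independent of later samples. By (8), $F_{-n,t}(0)$ is Cauchy in probability as $n\to\infty$. Its limit is a stationary solution of (1) and a function of past samples. By Fatou's lemma it has $q-1$ moments when the rewards have $q$. Uniqueness and convergence follow from (8) and dominated convergence.

*Part 2.* Choose $C$ with $g_C(\eta)=g(\eta)$. On $C$ we have $F_t(Q)\ge G_t(Q|_C)$, so

$$Q_n(x)\ge y_1+\dots+y_n-\|Q_0\|-\|w_0\|,\qquad x\in C.\tag{9}$$

At $\eta_c$ we have $g_C(\eta_c)=0>g_C(0)$. By Lemma B.1, the right side of (9) divided by $\sqrt n$ has a nondegenerate normal limit. Thus $(Q_n)$ is not tight, whatever the law of $Q_0$.

*Part 3.* The lower bound follows from (9) and the ergodic theorem. For the upper bound, subtract $c>g(\eta)>0$ from every reward. The new gain is $g(\eta)-c<0$. The new iterates $Q_n'$ stay within a fixed random distance of an integrable stationary sequence, so $Q_n'/n\to0$ almost surely. Since $Q_n\le Q_n'+n\eta c$, letting $c\downarrow g(\eta)$ finishes the proof. $\square$

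### A.4 Proof of Theorem 3.2

Add to every state a terminating action with reward zero. The end components do not change. Since $\gamma z\le z^+$, the discounted iterates started at $0$ are dominated by the undiscounted iterates of the enlarged problem. If $g(\eta)<0$, Proposition 3.1 and Lemma B.3 therefore bound $\mathbb E_{\mathcal Q_{\eta,\gamma}}\|Q\|$ uniformly in $\gamma$.

The vector $Q^*_\gamma$ is also bounded in $\gamma$. It lies between the value of the terminating policy and the optimal value of the enlarged problem. This proves that the bias is bounded for $\eta<\eta_c$.

For any $\eta$ and any $c>g(\eta)^+$, subtracting $c$ from the rewards now gives

$$-K\le\mathbb E_{\mathcal Q_{\eta,\gamma}}Q\le K_c+c/(1-\gamma).$$

For the matching lower bound, let $Q_t$ be the stationary solution and choose $C$ with $g_C(\eta)=g(\eta)$. Put $\kappa=\eta(1-\gamma)$ and $L_t=\min_{x\in C}(Q_t(x)-w_t(x))$. Substituting $Q_{t-1}\ge w_{t-1}+L_{t-1}$ on $C$ into (1) gives

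$$L_t\ge y_t+(1-\kappa)L_{t-1}-\kappa\|w_{t-1}\|.\tag{10}$$

Taking expectations yields $\mathbb EL_0\ge g(\eta)/(1-\gamma)-K$. The stated limit follows.

Finally, suppose $\eta\ge\eta_c$ and the bias is bounded along a sequence $\gamma\uparrow1$. By Lemma B.3 the laws $\mathcal Q_{\eta,\gamma}$ are then tight along that sequence. Any limit point is stationary for $\gamma=1$, contradicting Theorem 3.1. $\square$

### A.5 Proof of Theorem 3.3

Existence and positivity of $\sigma^2$ follow from Lemma B.1. Keep $\kappa$ and $L_t$ from Section A.4, now allowing $\kappa=0$, and write $\lambda=\eta g(\eta)$.

*Reduction to a maximum.* Let $U_t=\max_{x\in C}(Q_t(x)-w_t(x))$ and $e_t=\max_{x\notin C}|Q_t(x)|$. The entries outside $C$ are weighted averages of rewards, so $e_t$ is bounded in $L^4$. Since $w_{t-1}\ge0$, substitution into (1) gives

$$U_t\le y_t+(1-\kappa)\max\{U_{t-1},e_{t-1}\}.\tag{11}$$

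Put

$$D_j=\sum_{i=0}^{j-1}(1-\kappa)^iy_{-i},\qquad v_j=e_{-j}+L_{-j}^-,\qquad M^\pm=\sup_{j\ge0}\{D_j\pm(1-\kappa)^jv_j\}.$$

By Lemmas B.1 and B.3, the $v_j$ are uniformly bounded in $L^4$.

Iterate (10) and (11). The remainder $D_n+(1-\kappa)^nU_{-n}$ arising from (11) tends in probability to $\lim_nD_n$ if $\kappa>0$. It tends to $-\infty$ if $\kappa=0$, because then $\lambda<0$. Hence for all $x\in C$,

$$M^--\kappa\sum_{i\ge0}(1-\kappa)^i\|w_{-i-1}\|\le Q_0(x)\le M^++\|w_0\|.\tag{12}$$

The terms involving $w$ are bounded in $L^1$. It suffices to show that $(\varepsilon M^-,\varepsilon M^+)$ converges in distribution to $(Z,Z)$ and is uniformly integrable.

*Invariance principle.* Let $W_j=\sum_{i=0}^{j-1}y_{-i}$. Cut a time interval of length $O(\varepsilon^{-2})$ into blocks of length $m=\lfloor\varepsilon^{-3/2}\rfloor$. By (14) and (15), replacing each block sum by its variable $H$, and dropping the incomplete block, costs $o(1/\varepsilon)$ in $L^1$.

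These variables are i.i.d., with mean $m\lambda+O(1)$, variance $m(\sigma^2+o(1))$ and fourth central moment $O(m^2)$. Lyapunov's theorem gives convergence of finite-dimensional distributions, and (15) with $q=4$ gives tightness. Thus $\varepsilon W_{\lfloor t/\varepsilon^2\rfloor}\Rightarrow\mu t+\sigma B(t)$ for a standard Brownian motion $B$. Summation by parts then gives, on compact time intervals,

$$\varepsilon D_{\lfloor t/\varepsilon^2\rfloor}\Rightarrow X(t):=\int_0^te^{-\nu s}\big(\mu\,\mathrm ds+\sigma\,\mathrm dB(s)\big).$$

*Large times.* Define

$$\Lambda=\sup_j\frac{\varepsilon|W_j-j\lambda|}{(1+\varepsilon^2j)^{2/3}},\qquad\Lambda'=\sup_j\frac{\varepsilon v_j}{(1+\varepsilon^2j)^{2/3}}.$$

Applying (15) on dyadic ranges shows that $\Lambda$ is bounded in $L^4$. Bounding the supremum by a sum gives $\mathbb E(\Lambda')^4=O(\varepsilon^2)$. In particular, the $v_j$ are negligible on compact time intervals.

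Let $\tau$ be an auxiliary variable with $\mathbb P(\tau>i)=(1-\kappa)^i$, so that $D_j=\mathbb E_\tau W_{j\wedge\tau}$. Put $j_T=\lfloor T/\varepsilon^2\rfloor$.

If $\nu>0$, then for all $j\ge j_T$,

$$\varepsilon|D_j-D_{j_T}|+\varepsilon(1-\kappa)^jv_j\le K(1+\Lambda+\Lambda')\,\mathbb E_\tau[(1+\varepsilon^2\tau);\tau>j_T].$$

The last factor tends to zero as $T\to\infty$, uniformly for small $\varepsilon$. Taking $T=0$ gives uniform integrability.

If $\nu=0$ and $\mu<0$, put $\Xi=K(1+\Lambda+\Lambda')^3$. Young's inequality gives $\varepsilon(W_i+v_i)\le\Xi-|\mu|\varepsilon^2i/4$ for all $i$. Hence for all $j\ge j_T$,

$$\varepsilon\big(D_j+(1-\kappa)^jv_j\big)\le\Xi-\tfrac{|\mu|}4\,\mathbb E_\tau[\varepsilon^2(j_T\wedge\tau)].$$

The last expectation tends to $T$. For large $T$, these indices therefore do not affect the suprema, except with small probability. Moreover $\Xi$ is bounded in $L^{4/3}$ and $\varepsilon M^\pm\ge-\Lambda'$, which gives uniform integrability.

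In both cases the common limit of $\varepsilon M^\pm$ is $Z=\sup_{t\ge0}X(t)$.

*The law of $Z$.* As in [8], $\mathbb P(Z\ge z)$ is the probability that $Y(t)=e^{\nu t}(z-X(t))$ reaches $0$. This diffusion solves $\mathrm dY=(\nu Y-\mu)\mathrm dt-\sigma\,\mathrm dB$. Its scale density $\phi(y)=\exp\{(2\mu y-\nu y^2)/\sigma^2\}$ is integrable on $(0,\infty)$. The probability is thus $\int_z^\infty\phi\big/\int_0^\infty\phi$, as claimed. $\square$

### A.6 Proof of Theorem 3.4

*Part 1.* We use the following theorem of [7]. Let $(X_n)$ be a centered, square-integrable, stationary ergodic real sequence with natural filtration $(\mathcal F_n)$. If $\sum_n\mathbb E|X_0\,\mathbb E(X_n|\mathcal F_0)|<\infty$, then the FCLT holds with variance $\sum_{n\in\mathbb Z}\mathbb EX_0X_n$.

The stationary chain is ergodic and has three moments, by Section A.3. Integrating (3) over $Q'\sim\mathcal Q$ gives

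$$\sum_n\big\|\mathbb E(Q_n|Q_0)-\mathbb E_{\mathcal Q}Q\big\|\le K(1+\|Q_0\|^2).$$

The theorem therefore applies to every linear functional of $Q_n-\mathbb E_{\mathcal Q}Q$. This gives the existence of $\Sigma$, tightness, and the Gaussian limit of each increment.

By (3), restarting the recursion from a fixed point changes all subsequent partial sums by $O_{\mathbb P}(1)$. Increments over disjoint intervals are thus asymptotically independent, and the starting point does not affect the limit.

*Part 2.* Let $z_0$ be a median of $R_0(x)$. For the stationary chain, put

$$\varphi_m(z)=\sum_{j=0}^m\Big(\mathbb E[Q_j(x)\mid R_0(x)=z]-\mathbb E[Q_j(x)\mid R_0(x)=z_0]\Big).$$

Each summand is nondecreasing in $z$. By nonexpansiveness, the second expectation is bounded in $j$.

Let $C$ be the maximal end component containing $x$, and let $\bar B=\mathbb EB_t$ for the matrices in the proof of Lemma B.1. The stochastic matrix $\bar B$ is irreducible with positive diagonal, so $\inf_j\bar B^j(x,x)>0$. On $C$ we have $Q_j\ge B_jQ_{j-1}+\eta R_j$. Hence, for some $c>0$ and all large $z$, the $j$-th summand is at least $(cz-K(1+j))^+$. It follows that $\lim_m\varphi_m(z)\ge c'z^2$ for large $z$.

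Comparing $R_0(x)$ with an independent copy and using monotone convergence, we get

$$\mathrm{var}\,\varphi_m(R_0(x))\ge\tfrac14\mathbb E\big[\varphi_m(R_0(x))^2;R_0(x)>z_0\big]\to\infty.$$

Projection onto the independent variables $R_1(x),\dots,R_n(x)$ gives

$$n\,\mathrm{var}(\bar Q_n(x))\ge\frac1n\sum_{m<n}\mathrm{var}\,\varphi_m(R_0(x))\to\infty.\qquad\square$$

## B Auxiliary Lemmas

**Lemma B.1.** *Fix a maximal end component $C$, write $\lambda=\lambda_C(\eta)$, and let $\mathbb E\|R_t\|^q<\infty$ with $q\ge2$. The following hold with $K$ uniform for $\eta$ in compact subsets of $(0,1)$.*

1. *There is a process $(w_t,y_t)_{t\in\mathbb Z}$, jointly stationary and ergodic with the samples, whose past is independent of future samples. It satisfies $\min w_t=0$, $G_t(w_{t-1})=w_t+y_t$, $\mathbb E\|w_t\|^q\le K$, $\mathbb Ey_t=\lambda$ and*
$$|y_{s+1}+\dots+y_t-H_{s,t}|\le\|w_s\|+\|w_t\|.\tag{14}$$
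2. *There is a convex nondecreasing function $u$ with $u(h+c)=u(h)+c$, $|u(h)|\le\|h\|+K$ and $\mathbb Eu(G_1h)=u(h)+\lambda$ for all $h\in\mathbb R^C$ and $c\in\mathbb R$.*
3. *For some $\sigma_C(\eta)\ge0$, the sums $n^{-1/2}\sum_{t=1}^n(y_t-\lambda)$ converge in law to $\mathcal N(0,\sigma_C^2)$, and*
$$\mathbb E\max_{j\le n}\Big|\sum_{t=1}^j(y_t-\lambda)\Big|^q\le Kn^{q/2},\qquad\big|\sqrt{\mathrm{var}H_{0,n}}-\sigma_C\sqrt n\big|\le K.\tag{15}$$
*Both $\lambda_C$ and $\sigma_C$ are continuous on $(0,1)$.*
4. *If $g_C(\eta)>g_C(0)$, then $\sigma_C(\eta)>0$.*

*Proof.* *Part 1.* Let $B_t$ be the stochastic matrix on $C$ that stays put with probability $1-\eta$, and otherwise moves from $x$ to a uniformly chosen pair of $C$ at $S_t(x)$. Then $G_t(h)\ge B_th+\eta R_t$.

The diagonals are positive and $C$ communicates. So for some $k$, the product $B_k\cdots B_1$ is entrywise positive on an event of positive probability, and neither $k$ nor the event depends on $\eta$. Let $\beta$ be the minimum of $(1-\eta)^k$ and the entries of this product. Let $\rho=\sum_{t=1}^k\|R_t\|$. For all $x,x'\in C$,

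$$G_{0,k}(h)(x)\le\beta h(x)+(1-\beta)\max h+\rho,\qquad G_{0,k}(h)(x')\ge\beta h(x)+(1-\beta)\min h-\rho.$$

With $\mathrm{sp}=\max-\min$, this gives $\mathrm{sp}(G_{0,k}h)\le(1-\beta)\,\mathrm{sp}(h)+2\rho$.

Iterate over independent blocks. Then $\mathrm{sp}(G_{0,n}h)$ is at most $\mathrm{sp}(h)$ times a factor tending to zero almost surely, plus a variable bounded in $L^q$ that does not depend on $h$. The Feller chain $w\mapsto G_tw-\min G_tw$ therefore has an invariant law, and every invariant law has $q$-th moment at most $K$. Take the two-sided process of an ergodic one.

Since $0\le G_{s,t}(w_s)-G_{s,t}(0)\le\|w_s\|$, we obtain (14). It implies $\mathbb Ey_t=\lambda$ and $|\mathbb EH_{0,n}-n\lambda|\le K$.

*Part 2.* The functions $u_n(h)=\mathbb E\max G_{0,n}(h)-n\lambda$ are convex, nondecreasing and 1-Lipschitz, and they commute with constants. They satisfy $|u_n(0)|\le K$ and $\mathbb Eu_n(G_1h)=u_{n+1}(h)+\lambda$. By the Arzelà–Ascoli theorem their Cesàro averages have a locally uniform limit point $u$. Dominated convergence gives the equation for $u$.

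*Part 3.* The variables $d_t=y_t-\lambda+u(w_t)-u(w_{t-1})$ are stationary ergodic martingale differences, bounded in $L^q$. Put $\sigma_C^2=\mathbb Ed_t^2$. The martingale central limit theorem gives the normal limit. Burkholder's inequality, the bound $\mathbb E\max_{0\le j\le n}\|w_j\|^q\le Kn$, and (14) give (15). Finally, $\lambda_C$ and $\sigma_C$ are locally uniform limits of $\mathbb EH_{0,n}/n$ and $(\mathrm{var}H_{0,n}/n)^{1/2}$, which are continuous in $\eta$.

*Part 4.* Suppose $\sigma_C=0$. By continuity, $u(Gw)=u(w)+\lambda$ for every $w$ in the support of $w_0$ and every map $G$ built from a sample in the support of the sampling law. Such maps preserve the support of $w_0$ modulo constants.

The coordinates of the sample are independent. We may therefore choose a sample in which every reward, and every successor value $\max_ah^*(S(x),a)$, is at most its mean. By (2), its map satisfies $Gh^*\le h^*+\eta g_C(0)$. Then for all $n$,

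$$u(w)+n\lambda=u(G^nw)\le u(h^*)+\|w-h^*\|+n\eta g_C(0).$$

Hence $g_C(\eta)\le g_C(0)$. $\square$

The next lemma uses a dynamic programming form of (1) at $\gamma=1$. For a deterministic policy $\pi$, let $P_t^\pi$ send $x$ to $(S_t(x),\pi(S_t(x)))$, with a zero row if $S_t(x)=\partial$. Put $A_t^\pi=(1-\eta)I+\eta P_t^\pi$. Then $F_t(Q)=\eta R_t+\max_\pi A_t^\pi Q$, and a greedy policy attains the maximum in all coordinates at once.

A *plan* from $x$ is a sequence of row vectors in which $p_n$ is the unit mass at $x$ and $p_{t-1}=p_tA_t^{\pi_t}$. The policies $\pi_t$ may depend on all the samples. By induction,

$$F_{0,n}(Q)(x)=\max_{\text{plans from }x}\Big\{\eta\sum_{t=1}^np_tR_t+p_0Q\Big\}.\tag{13}$$

We call the first term the *reward* of the plan, and write $|p_t|$ for the total mass. Given the samples, $p_t$ is the law of a walker that runs backward in time, moves with probability $\eta$ at each step, and is killed at $\partial$.

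**Lemma B.2.** *Let $\gamma=1$ and $g(\eta)<0$. There are $k\ge1$ and $\ell\ge0$ such that $\xi=\max F_{0,k}(\ell\mathbf 1)-\ell$ has negative mean.*

*Proof.* Call a plan *safe* if $|p_0|=1$. Let $\Gamma_n$ be the largest reward of a safe plan, or $-\infty$ if there is none. There are finitely many plans, so $\max F_{0,n}(\ell\mathbf 1)-\ell$ decreases to $\Gamma_n$ as $\ell\uparrow\infty$. These quantities are at most $\sum_{t=1}^n\|R_t\|$. By monotone convergence and Fatou's lemma, it suffices to prove that $\limsup_n\Gamma_n/n\le\eta g(\eta)$ almost surely.

Let $N$ be the set of pairs in no end component. We first show that almost surely

$$\frac1n\sum_{t=1}^np_t(N)\to0\quad\text{uniformly over safe plans.}\tag{16}$$

Take any sequence of safe plans with $n\to\infty$. Pass to a subsequence along which the limits

$$\bar p(x)=\lim\frac1n\sum_tp_t(x),\qquad f(x,s)=\lim\frac1n\sum_tp_t(x)1\{S_t(x)=s\}$$

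exist. Safety gives $f(x,\partial)=0$. Summing $p_{t-1}=p_tA_t^{\pi_t}$ over $t$ gives $\sum_xf(x,s)=\sum_a\bar p(s,a)$. Thus $f$ is a circulation on the states.

We have $p_{t-j}(x)\ge(1-\eta)^jp_t(x)$. Almost surely, the times $t$ with $S_{t-j}(x)\ne s$ for all $0\le j<m$ have density $(1-P(s|x))^m$. Hence for every $m$,

$$\bar p(x)\le(1-P(s|x))^m+m(1-\eta)^{-m}f(x,s).$$

So $f(x,s)>0$ exactly when $\bar p(x)P(s|x)>0$. Every edge that carries a circulation lies on a cycle of such edges. The support of $\bar p$ is therefore a union of end components, which proves (16).

Now cut time into blocks of length $m$. For block $j$, let $\widehat H_j$ be the largest of the variables $H$ over the maximal end components. Let $\rho_j$ be the sum of $\|R_t\|$ over the block, and $\alpha_j$ the probability that the walker visits $N$ during the block.

A walker that starts the block in $C$ and avoids $N$ stays in $C$. Replacing its actions outside $C$ by actions in $C$ produces a walker with expected reward at most $\widehat H_j$. The two walkers agree unless $N$ is visited. The reward in the block is therefore at most $\widehat H_j+2\rho_j\alpha_j$, a bound that also covers a start in $N$.

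By (16) and the Cauchy–Schwarz inequality, $\sum_j\rho_j\alpha_j=o(n)$. The incomplete block also contributes $o(n)$. Hence $\limsup_n\Gamma_n/n\le\mathbb E\widehat H_1/m$. By Lemma B.1, the right side tends to $\eta g(\eta)$ as $m\to\infty$. $\square$

**Lemma B.3.** *Let $\mathbb E\|R_t\|^q<\infty$. There are random variables $b_n\in[0,1]$ and $Z_n'\ge0$, not depending on $Q$ or $\gamma$, such that*

$$F_{0,n}(Q)\ge-b_n\|Q\|-Z_n',\qquad\mathbb Eb_n\to0,\qquad\sup_n\mathbb E(Z_n')^q\le K.$$

*The constant $K$ is uniform for $\eta$ in compact subsets of $(0,1)$.*

*Proof.* Let $A_t=A_t^\pi$ for the terminating policy $\pi$ of Assumption 2.1. Replace each maximum in (1) by the action of $\pi$. Discounting only reduces the entries of the resulting matrices, so the inequality holds with

$$b_n=\|A_n\cdots A_1\|,\qquad Z_n'=\sum_{t=1}^n\|A_n\cdots A_{t+1}\|\,\|R_t\|.$$

The matrices $A_t$ are i.i.d. and substochastic, and $\mathbb EA_t$ has spectral radius below one. Hence $\mathbb Eb_n^q\le\mathbb Eb_n\le\mathbf 1^\top(\mathbb EA_1)^n\mathbf 1$ decays geometrically, locally uniformly in $\eta$. Independence and Minkowski's inequality then bound $Z_n'$ in $L^q$. $\square$
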